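# Stationary sampling of nonlinear chirps and Pisot numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary point process of finite intensity, we prove that the sample means of all chirps of degree at least three tend to zero, almost surely along a fixed subsequence, unless an arithmetic obstruction has positive probability. The obstruction is that a part of the samples of positive lower density lies in finitely many translates of a dilate of the Pisot numbers of one real number field. The converse also holds. For linear chirps (degree two) the criterion fails, even under mixing.

## 1. Introduction. Chirps, aliasing and stationary sampling

Write $e(u)=e^{2\pi iu}$. A *chirp of degree* $d$ is a function $e(p(x))$, with $p$ a real polynomial of degree $d$. Those of degree one are tones, those of degree two are linear chirps, and those of higher degree are nonlinear chirps. The uniformly closed complex span of the chirps of degree at most one is the space $\mathcal A$ of almost periodic functions. Degree at most two gives the larger space $\mathcal{LC}$.

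On a locally finite sampling set $\Lambda\subset\mathbb R$, a chirp has the sample means
$$A_T(p)=\frac1T\sum_{x\in\Lambda\cap[0,T)}e(p(x)),\qquad T=1,2,\dots$$
Aliasing occurs when these fail to tend to zero for a nonconstant $p$. On the integers it occurs in every degree. Independent uniform jitter removes it, which leads to the following result.

**Theorem 1** (Collet [5] for $\mathcal A$, Carlen and Vilela Mendes [4] for $\mathcal{LC}$). *Let $\Lambda=\{n+X_n:n\in\mathbb Z\}$, with the $X_n$ independent and uniform on $[0,1]$. Almost surely, no nonzero function in $\mathcal{LC}$ vanishes on $\Lambda$.*

The last section of [4] extends the vanishing of the sample means to nonlinear chirps, with the same jitter and nearly the same argument. We ask what happens when the times are only stationary. Which sampling processes alias a nonlinear chirp?

For tones, such questions are answered by the Wiener–Wintner theorem [14], applied after smoothing the counting measure of $\Lambda$. Polynomial versions of that theorem were proved by Lesigne [9], Frantzikinakis [7] and, recently, Becker, Jamneshan and Thiele [1]. They concern sums at integer times or integrals along a flow. They do not control $A_T(p)$, because the frequency $p'(x)$ is unbounded and smoothing destroys the chirp. Moreover, the aliased polynomial may depend on the configuration, so it is not enough to treat one polynomial at a time.

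The answer is arithmetic. For processes of finite intensity, the only obstruction in degree at least three comes from Pisot numbers (Theorem 2). In particular, a process that aliases no tone aliases no nonlinear chirp. Convergence here is in mean, locally uniformly in the coefficients, and almost sure along a subsequence. This suffices for uniqueness theorems; we do not claim almost sure convergence along all $T$. Degree two is a true exception, as Section 3 shows.

## 2. A classification result for stationary sampling of nonlinear chirps

A *stationary sampling process* is a random locally finite set $\Lambda\subset\mathbb R$ whose law is invariant under $x\mapsto x+1$, with $\mathbf E\,\#(\Lambda\cap[0,1))<\infty$. No independence, ergodicity or minimum spacing is assumed.

For a number field $K\subset\mathbb R$, let $\mathcal P_K$ be the set of algebraic integers $\alpha\in K$ with $|\sigma(\alpha)|<1$ for every embedding $\sigma:K\to\mathbb C$ other than the identity. Its elements greater than one are the Pisot numbers that generate $K$, and $\mathcal P_{\mathbb Q}=\mathbb Z$. These are among the original model sets of Meyer [11]. A *Pisot set* is a finite union of translates of $s\mathcal P_K$, for one $K$ and one $s>0$. The lower density of a set $Y$ is $\liminf T^{-1}\#(Y\cap[0,T))$.

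**Theorem 2.** *Let $\Lambda$ be a stationary sampling process and let $d\ge3$. The following are equivalent.*

*(i) Almost surely, the intersection of $\Lambda$ with every Pisot set has lower density zero.*

*(ii) $\mathbf E\sup_{p\in\mathcal F}|A_T(p)|\to0$ for every compact set $\mathcal F$ of polynomials of degree exactly $d$.*

*(iii) Along some nonrandom sequence $T\to\infty$, almost surely $A_T(p)\to0$ for all $p$ of degree $d$.*

*The implication (iii)$\Rightarrow$(i) also holds for $d=1,2$.*

The proof rests on a mean value estimate. Bourgain, Demeter and Guth [3, Theorem 4.1] treat the case $\phi_t(r)=r(x_t)$, $x_t\in[t,t+1)$, of the following statement, with the optimal exponent but with a loss $T^\varepsilon$. We can afford a large exponent, but we need variable factors $h_t$ and no loss.

**Theorem 3.** *Given $n\ge1$ and $\kappa\ge1$, there are an integer $k$ and a constant $C$ with the following property. For integers $0\le t<T$, let $|a_t|\le1$ and*
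$$\phi_t(r)=h_t\,r(t)+\sum_{j=1}^n v_{t,j}\,r^{(j)}(t),$$
*with real coefficients satisfying $\kappa^{-1}\le|h_t|\le\kappa$ and $|v_{t,j}|\le\kappa$. Put $f(r)=T^{-1}\sum_t a_te(\phi_t(r))$. Then*
$$\int_B|f(r)|^{2k}\,dr_0\cdots dr_n\le C$$
*for every translate $B$ of the box $\{r=\sum_{j=0}^nr_jx^j:\ |r_j|\le T^{n-j}\}$.*

**Proof.** A translation of the box can be absorbed in the $a_t$. By adding zero terms we may assume $T=2^m$, and then, by continuity, that no $a_t$ is zero. Implied constants depend only on $n$ and $\kappa$.

Let $\mathcal H$ be the span of the functions $s\mapsto e(h_ts)$, with norm
$$\|F\|^2=\int|F(s)|^2\frac{ds}{\pi(1+s^2)}.$$
The translation $\tau_yF=F(\cdot+y)$ has norm $\lesssim1+|y|$. On $\mathcal H$, the identity, the derivative $\partial$ and its inverse are convolutions with Schwartz functions depending only on $\kappa$. Hence
$$|F(0)|+\|\partial F\|+\|\partial^{-1}F\|\lesssim\|F\|.\tag{1}$$
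Define $g^r_t\in\mathcal H$ by $g^r_t(s)=a_te(\phi_t(r)+h_ts)$.

Let $J\subset[0,T)$ be a dyadic interval of length $2^j\ge1$, and let $g$ be a sequence in $\mathcal H$ indexed by the integers of $J$. Let $E_ig$ be obtained by averaging $g$ over each of the $2^i$ dyadic parts of $J$, with $E_ig=g$ for $i\ge j$. Writing $\|\cdot\|_2$ for the root mean square over $J$, set
$$\|g\|_J^2=(1-\theta)\sum_{i\ge0}\theta^i\|E_ig\|_2^2,\qquad \theta=2^{-1/(16n)}.$$
Since $\|E_ig\|_2$ is nondecreasing in $i$,
$$\|g\|_J^2\ge\theta^i\|E_ig\|_2^2.\tag{2}$$
We measure the deviation of $g^r$ from a constant by
$$\gamma_J(r)=\frac{\|g^r-E_0g^r\|_J^2}{\|g^r\|_J^2}=1-\frac{\|E_0g^r\|_2^2}{\|g^r\|_J^2}\in[0,1].$$

Shifting the index $i$ shows that the mean of $\|g^r\|_I^2$ over the two halves $I$ of $J$ is
$$\bigl(1+(\theta^{-1}-1)\gamma_J(r)\bigr)\|g^r\|_J^2\ \ge\ \theta^{-\gamma_J(r)}\|g^r\|_J^2.$$
Iterate this down to intervals of length one, where the norm is at most one. With (1) and (2) we get
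$$|f(r)|^2\lesssim\|g^r\|_{[0,T)}^2\le\frac1T\sum_t\prod_{J\ni t}\theta^{\gamma_J(r)}.$$
Put $\gamma_j(r,t)=\gamma_J(r)+2^{-j}$, where $J\ni t$ has length $2^j$. For $A=k\log(1/\theta)$, Jensen's inequality gives
$$|f(r)|^{2k}\lesssim_k\frac1T\sum_t\exp\Bigl(-A\sum_{0\le j<m}\gamma_j(r,t)\Bigr).\tag{3}$$

To integrate (3), we first show that two separated phases cannot both make $g^r$ very nearly constant.

**Lemma 1.** *Let $w$ be a real polynomial of degree at most $n$ with $\inf_J|w|\le1$, and suppose that $\lambda=\sup_J|w|$ exceeds a sufficiently large constant. If $\gamma_J(r)+|J|^{-1}\le\lambda^{-8}$, then $\gamma_J(r+w)\ge\frac12$.*

**Proof.** We have $g_t^{r+w}=M_tg_t^r$, where $M_t=e(\phi_t(w)-h_tw(t))\,\tau_{w(t)}$. By Markov's inequality, all derivatives of $w$ of positive order are $O(\lambda/|J|)$ on $J$. Thus (1) gives, for integer $t\in J$ and real $x\in J$,
$$\|M_t\|\lesssim\lambda,\qquad\|M_t-\tau_{w(x)}\|\lesssim\lambda^2\,\frac{1+|x-t|}{|J|}.\tag{4}$$
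Write $g^r=F+G$, with $F$ the mean of $g^r$ on $J$, and let
$$\beta^2=\frac1{|J|}\int_J\|\tau_{w(x)}F\|^2dx.$$
Then $0<\|F\|\lesssim\lambda\beta$, and by hypothesis $\|G\|_J\lesssim\lambda^{-4}\|F\|\lesssim\lambda^{-3}\beta$.

*The term $MG$.* For every $i$,
$$E_i(MG)=(E_iM)(E_iG)+\sum_{l>i}E_i\bigl[(E_lM-E_{l-1}M)E_lG\bigr].$$
By (4), $\|E_lM-E_{l-1}M\|\lesssim\lambda^22^{-l}$. Hence (2) gives $\|E_i(MG)\|_2\lesssim\lambda\|E_iG\|_2+\lambda^2\|G\|_J$, and so
$$\|MG\|_J\lesssim\beta/\lambda.\tag{5}$$

*The size of $MF$.* Choose $i$ with $\lambda^4\le2^i<2\lambda^4\le|J|$. If $t$ and $x$ lie in the same one of the $2^i$ parts of $J$, then (4) gives
$$\|M_tF-\tau_{w(x)}F\|\lesssim\beta/\lambda.\tag{6}$$
Therefore $\|E_i(MF)\|_2\ge\beta/2$, and by (2),
$$\|MF\|_J\gtrsim\lambda^{-1/(8n)}\beta.\tag{7}$$

*The mean of $MF$.* Rescale $J$ to $[0,1]$, so that $\sup|w'|\ge\lambda-1$, and put $\eta=\lambda^{-1/(2n)}$. Choose a smooth $0\le\chi\le1$ vanishing within $\eta$ of $0$, of $1$ and of the real parts of the zeros of $w'$, with $\int_0^1(1-\chi)\lesssim\eta$ and $|\chi'|\lesssim1/\eta$.

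Factoring $w'$ shows that $|w'|\gtrsim\lambda\eta^{n-1}$ and $|w''/w'|\lesssim1/\eta$ on the support of $\chi$. Thus $|(\chi/w')'|\lesssim\lambda^{-1/2}$. Integration by parts gives
$$\int_0^1\tau_wF\,dx=\int_0^1(1-\chi)\tau_wF\,dx-\int_0^1(\chi/w')'\,\partial^{-1}\tau_wF\,dx.$$
By Cauchy–Schwarz and (1), this has norm $\lesssim(\eta^{1/2}+\lambda^{-1/2})\beta$. So (6) yields $\|E_0(MF)\|_2\lesssim\lambda^{-1/(4n)}\beta$.

Together with (5) and (7), this gives $\|E_0g^{r+w}\|_2\lesssim\lambda^{-1/(8n)}\|g^{r+w}\|_J$. $\square$

Now fix $t$ and write $\gamma_j(r)=\gamma_j(r,t)$. Use the coordinates $r=\sum_{i=0}^n\rho_i(x-t)^i$, and put $D=2^{n(n+1)/2}$.

**Lemma 2.** *If $A$ is a sufficiently large constant, then for every unit cube $Q$ in these coordinates,*
$$\int_Q\exp\Bigl(-A\sum_{0\le j<m}\gamma_j(r)\Bigr)dr\lesssim D^{-m}.$$

**Proof.** Let $|r|_j=\max_{1\le i\le n}2^{ij}|\rho_i|$, so that $|r|_j\le|r|_{j+1}\le2^n|r|_j$. A difference $w$ of two points of $Q$ has $|w(t)|\le1$. If also $|w|_j\ge1$, its supremum on the dyadic interval of length $2^j$ containing $t$ is comparable to $|w|_j$. Lemma 1 therefore gives a constant $L\ge1$ such that, for $r,r'\in Q$,
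$$\gamma_j(r')<\tfrac12\ \text{ and }\ |r-r'|_j\ge L\quad\Longrightarrow\quad\gamma_j(r)\ge|r-r'|_j^{-9}.\tag{8}$$

Let $W\le D^m$ be the supremum of
$$D^m\int_Z\exp\Bigl(-A\sum_{j\le i<m}\gamma_i(r)\Bigr)dr\tag{9}$$
over $0\le j\le m$ and Borel sets $Z\subset Q$ of $|\cdot|_j$-diameter at most one. It suffices to show that $W\lesssim1$.

Given $j$ and $Z$, define $Z=Z_j\supset\dots\supset Z_m$ as follows. If $Z_i$ contains a point with $\gamma_i<\frac12$, choose one such point $r_i$ and put
$$Z_{i+1}=\{r\in Z_i:|r-r_i|_i\le2L\}.$$
Otherwise put $Z_{i+1}=\emptyset$. The $|\cdot|_i$-diameter of $Z_i$ is at most $L_1=2^{n+2}L$. In particular, $Z_m$ contributes $O(1)$ to (9).

Put $\varepsilon=L_1^{-9}$. By the construction and (8), every $r\in Z_i\setminus Z_{i+1}$ has $\gamma_i(r)\ge\varepsilon$. Let $\ell\ge1$ be least such that $i+\ell=m$ or $\gamma_{i+\ell}(r)<\frac12$. This divides $Z_i\setminus Z_{i+1}$ into sets $Z_{i,\ell}$, on which
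$$\gamma_i+\dots+\gamma_{i+\ell-1}\ge\varepsilon\ell.\tag{10}$$

Fix $\ell$, and let $i_1<i_2<\cdots$ be the indices with $Z_{i,\ell}\ne\emptyset$. Take $r\in Z_{i_a,\ell}$, an index $i=i_b$ with $b<a-\ell$, and $r'\in Z_{i,\ell}$. Since $i+\ell<i_a<m$, we have $\gamma_{i+\ell}(r')<\frac12$. Since $r\in Z_{i+1}$, the point $r_i$ exists, and $|r'-r_i|_i>2L$.

If $|r-r_i|_i\ge L$, then (8) gives $\gamma_i(r)\ge\varepsilon$. If not, then $L\le|r-r'|_{i+\ell}\le2^{n\ell}L_1$, and (8) gives $\gamma_{i+\ell}(r)\ge\varepsilon2^{-9n\ell}$. As $b$ varies, each index is used at most twice. Hence
$$\sum_{j\le i<i_a}\gamma_i\ \ge\ \tfrac12(a-\ell-1)_+\,\varepsilon\,2^{-9n\ell}\quad\text{on }Z_{i_a,\ell}.\tag{11}$$

The set $Z_{i_a,\ell}$ is a union of $O(D^\ell)$ Borel sets of $|\cdot|_{i_a+\ell}$-diameter at most one. If $A\varepsilon\ge2$, then by (10), (11) and the definition of $W$, its contribution to (9) is
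$$\lesssim W D^\ell e^{-A\varepsilon\ell}\exp\bigl(-(a-\ell-1)_+2^{-9n\ell}\bigr).$$
Summing over $a$ and $\ell$, we obtain
$$W\le C+CW\sum_{\ell\ge1}\bigl(2^{9n}De^{-A\varepsilon}\bigr)^\ell,$$
with $C$ independent of $A$. For large $A$ this gives $W\le2C$. $\square$

The change from the $r_i$ to the $\rho_i$ has determinant one, and $|\rho_i|\lesssim T^{n-i}$ on $B$. Thus $O(D^m)$ unit cubes cover $B$. Choosing $k$ large, we obtain Theorem 3 from (3) and Lemma 2. $\square$

Stationarity turns one aliased chirp into many, one for each position of the origin. The next lemma shows that this forces a lattice structure. Its use of mean values in both variables follows Vinogradov's bilinear method and the double large sieve [2].

We need the theorems of Balog–Szemerédi–Gowers and Freiman [13, Chapters 2 and 5], in the following combined form. *If a finite $S\subset\mathbb Z^d$ satisfies $\|1_S*1_S\|_{\ell^2}^2\ge\alpha(\#S)^3$, then $\gtrsim_\alpha\#S$ of its points lie in a progression*
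$$\Bigl\{g_0+\sum_{i=1}^mn_ig_i:\ n_i\in\mathbb Z,\ |n_i|\le N_i\Bigr\},\qquad N_i\ge1,\quad\prod_iN_i\lesssim_\alpha\#S,\tag{12}$$
*where $m$ depends only on $\alpha$.* Zero generators are allowed.

**Lemma 3.** *Let $d\ge2$, let $\mathcal F$ be a compact set of polynomials of degree exactly $d$, and let $\delta>0$. There are constants $c,C>0$, an integer $m$ and a compact set $\mathcal L$ of lattices in $\mathbb R^d\times\mathbb R^m$ with the following property. Suppose that $X\subset[0,T)$ has at most one point in each $[t,t+1)$, $t\in\mathbb Z$, and that*
$$\frac1{T^2}\sum_{t=0}^{T-1}\ \sup_{p\in\mathcal F}\Bigl|\sum_{x\in X}e(p(x-t))\Bigr|\ge\delta.\tag{13}$$
*Then for at least $cT$ points $x_0\in X$, the set $X-x_0$ contains a set $Y\subset[0,T]$ such that*

*(a) $\#(Y\cap[0,L])\ge cL$ for $0\le L\le T$;*

*(b) some $\Gamma\in\mathcal L$ contains, for every $y\in Y$, a point $(u,w)$ with $|u_j-y^j|\le CT^{j-d}$ for $1\le j\le d$ and $|w|_\infty\le2$.*

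**Proof.** Implied constants now depend on $d$, $\mathcal F$ and $\delta$. Put $N=d(d+1)/2$, $N'=d(d-1)/2$ and
$$z(x)=\bigl(x/T,\dots,(x/T)^d\bigr),\qquad\mu=\frac1T\sum_{x\in X}\delta_{z(x)},\qquad\hat\mu(\xi)=\int e(\xi\cdot z)\,d\mu(z).$$
For at least $\delta T/2$ values of $t$, some $p_t\in\mathcal F$ makes the inner sum in (13) at least $\delta T/2$ in modulus. For these $t$, write $p_t(x-t)=\mathrm{const}+\xi_t\cdot z(x)$. Then $|\xi_t|\lesssim T^d$ and $|\hat\mu(\xi_t)|\ge\delta/2$. Let $\nu=T^{-1}\sum\delta_{\xi_t}$, summed over the same $t$.

*Two mean values.* We claim that, for a suitable constant $k$,
$$T^{-d^2}\int_{[-T^d,T^d]^d}|\hat\mu|^{2k}\lesssim T^{-N},\qquad\int_{[-1,1]^d}|\hat\nu|^{2k}\lesssim T^{-N'}.\tag{14}$$
The first bound is Theorem 3 with $n=d$. Indeed, by Taylor's formula, evaluation at a point of $[t,t+1)$ has the form $\phi_t$ with $\kappa=1$.

For the second, let $\ell_z$ be the linear functional on polynomials in $x$ with $\ell_z(1)=0$ and $\ell_z(x^j)=T^jz_j$ for $1\le j\le d$. The polynomial $r_z(t)=\ell_z((x-t)^d)$ has degree at most $d-1$, and $\ell_z((x-t)^{d-j})$ is a constant multiple of $r_z^{(j)}(t)$. Hence
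$$\xi_t\cdot z=\ell_z(p_t(x-t))=\phi_t(r_z),$$
where $h_t$ is the leading coefficient of $p_t$ and $\kappa$ depends only on $\mathcal F$. The map $z\mapsto r_z$ carries $[-1,1]^d$ onto the box $|r_j|\le\binom djT^{d-j}$. This is tiled by translates of the box of Theorem 3 with $n=d-1$, on each of which the mean of $|f|^{2k}$ is $O(T^{-N'})$. This proves (14).

Integration against the Fejér kernel shows that a finite positive measure gives any cube of side $O(1/R)$ a mass bounded by a constant times the mean modulus of its Fourier transform on $[-R,R]^d$. Let $\tilde\nu$ be the positive measure with Fourier transform $|\hat\nu|^{2k}$. Then (14) gives
$$\mu^{*2k}\bigl(\text{cube of side }O(T^{-d})\bigr)\lesssim T^{-N},\qquad\tilde\nu(\text{unit cube})\lesssim T^{-N'}.\tag{15}$$

*A progression.* Choose unimodular $b_t$ with $b_t\hat\mu(\xi_t)>0$, and let $g(z)=T^{-1}\sum b_te(\xi_t\cdot z)$. All our measures have mass at most one. Expanding the power and using Hölder's inequality,
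$$\int|\hat\mu|\,d\tilde\nu\ge\int|g|^{2k}d\mu\ge\Bigl|\int g\,d\mu\Bigr|^{2k}\gtrsim1.$$
By (15), there are $\gtrsim T^{N'}$ cubes of the unit grid, in the region $|\xi|\lesssim T^d$, containing a point where $|\hat\mu|\gtrsim1$. Since $\hat\mu$ has bounded gradient, $|\hat\mu|\gtrsim1$ on a set of Lebesgue measure $\gtrsim T^{N'}$ in that region.

Let $R=C_1T^d$, and let $\mu'$ be the image of $\mu$ under $z\mapsto\lfloor Rz\rfloor\in\mathbb Z^d$. Then $|\hat\mu(\xi)-\widehat{\mu'}(\xi/R)|\lesssim|\xi|/R$. For a large constant $C_1$, it follows that $|\widehat{\mu'}|\gtrsim1$ on a subset of $[-\frac12,\frac12]^d$ of measure $\gtrsim T^{N'-d^2}=T^{-N}$. For $\psi=(\mu')^{*2k}$, Parseval's identity and (15) give
$$\|\psi*\psi\|_{\ell^2}^2\gtrsim T^{-N},\qquad\|\psi\|_{\ell^\infty}\lesssim T^{-N},\qquad\|\psi\|_{\ell^1}\le1.$$

Let $S=\{\psi\ge\varepsilon T^{-N}\}$, with $\varepsilon$ a small constant. Then $\#S\lesssim T^N$. By Young's inequality, replacing $\psi$ with $\psi1_S$ changes $\psi*\psi$ by at most $2(\varepsilon T^{-N})^{1/2}$ in $\ell^2$. Hence $\|1_S*1_S\|_{\ell^2}^2\gtrsim T^{3N}$, which also forces $\#S\gtrsim T^N$.

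So a progression (12) with $\prod N_i\lesssim T^N$ has $\psi$-mass $\gtrsim1$. Some translate of it has $\mu'$-mass $\gtrsim1$. Let $X'\subset X$ be the corresponding set of points, and fix $c$ with $\#X'\ge4cT$.

*The choice of $x_0$.* Call $x_0\in X'$ bad if $\#(X'\cap[x_0,x_0+L])<cL$ for some $L\le T$. Choosing such intervals greedily from the left covers the bad points by disjoint subintervals of $[0,2T]$. Thus there are at most $2cT$ bad points. For every other $x_0\in X'$, the set $Y=(X'-x_0)\cap[0,T]$ satisfies (a).

By the binomial formula, $z(x-x_0)=U(z(x)-z(x_0))$ for a matrix $U=U(x_0)$ with bounded entries. Put $g_i'=\operatorname{diag}(T,\dots,T^d)\,Ug_i/R$. For each $y\in Y$ there are integers $|n_i|\le2N_i$ such that the $j$th coordinate of $\sum n_ig_i'$ is $y^j+O(T^{j-d})$. So the lattice $\Gamma$ with basis
$$(T^j\mathbf e_j,0),\quad1\le j\le d,\qquad\qquad(g_i',\mathbf e_i/N_i),\quad1\le i\le m,$$
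contains the points required in (b). Its covolume is $T^N/\prod N_i\gtrsim1$.

*Compactness.* The dual lattice has bounded covolume. By Mahler's criterion, it remains to bound its nonzero vectors from below. Let $(q,\zeta)$ be one, of length $\eta<1$. If $q=0$, then $\zeta_i\in N_i\mathbb Z$ for all $i$, which is impossible. Since $q_jT^j\in\mathbb Z$, there is therefore an $L\in[\eta^{-1/d},T]$ with $\max_j|q_j|L^j=1$.

Pairing with the points in (b) shows that $\sum_jq_jy^j$ is within $O(\eta)$ of an integer for every $y\in Y$. On $[0,L]$ this polynomial has modulus at most $d$. By the Remez inequality, the part of $[0,L]$ where it is that close to an integer has measure $O(\eta^{1/d}L)$. This part consists of $O(1)$ intervals, and $Y$ has at most two points in any unit interval. So (a) gives
$$cL\lesssim\eta^{1/d}L+1\le2\eta^{1/d}L,$$
and $\eta\gtrsim1$. $\square$

As $T\to\infty$, the first $d-1$ conditions in (b) become exact. The last lemma exploits this, and it is the only step that needs $d\ge3$. It is in the spirit of Meyer's results on Pisot numbers and model sets [11], and it uses almost linear coordinates as in Lagarias [8].

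**Lemma 4.** *Let $d\ge3$, and let $Y\subset[0,\infty)$ be locally finite with positive lower density. Suppose that a lattice $\Gamma\subset\mathbb R^{d+m}$ contains, for each $y\in Y$, a point*
$$\bigl(y,\ y^2,\ \dots,\ y^{d-1},\ y^d+O(1),\ O(1),\dots,O(1)\bigr),\tag{16}$$
*with bounds uniform in $y$. Then $Y$ is contained in a Pisot set.*

**Proof.** The group $G$ generated by $Y$ lies in a projection of $\Gamma$, so it is finitely generated.

Let $\sigma$ be a field automorphism of $\mathbb C$ and let $1\le j\le d-1$. Applying $\sigma$ to the $j$th coordinate is an additive map on $\Gamma$, so it extends to an $\mathbb R$-linear map $\mathbb R^{d+m}\to\mathbb C$. By (16),
$$\sigma(y)^j=P_j(y)+O(1)\quad(y\in Y),\qquad\deg P_j\le d,\tag{17}$$
with polynomials and bounds depending on $\sigma$. Comparing $j=1$ with $j=d-1$ gives $(d-1)\deg P_1\le d$. Since $d\ge3$,
$$\sigma(y)=a_\sigma y+b_\sigma(y),\qquad b_\sigma\text{ bounded on }Y.\tag{18}$$
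If $a_\sigma\ne0$, the case $j=2$ of (17) shows that $yb_\sigma(y)$ is a polynomial plus $O(1)$. That polynomial has degree at most one, so in this case $b_\sigma(y)$ converges as $y\to\infty$.

The fixed field of $\operatorname{Aut}\mathbb C$ is $\mathbb Q$. By Artin's lemma, the restrictions of automorphisms therefore span $\operatorname{Hom}(G,\mathbb C)$. So (18) implies that every additive $\ell:G\to\mathbb C$ satisfies
$$\ell(y)=a_\ell\,y+O(1)\quad(y\in Y).\tag{19}$$
Applied to integer coordinates on $G$, this shows that $Y-Y$ is locally finite. In particular, $Y$ has a minimum spacing.

Let $\Delta$ be the set of differences $y'-y$ that occur for arbitrarily large $y,y'\in Y$. List $Y$ as $y_1<y_2<\cdots$. By the density assumption, for each $M$ the sequence $y_{i+M}-y_i$ has a bounded subsequence, hence a constant one. Its value is $\gtrsim M$, so $\Delta$ is unbounded. Let $V$ be the rational span of $\Delta$. Fix a positive $s\in\Delta$ and put $K=s^{-1}V$, a rational vector space of finite dimension.

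*$K$ is a number field.* If $a_\sigma\ne0$, the convergence of $b_\sigma$ gives $\sigma(h)=a_\sigma h$ for $h\in\Delta$. Then $\sigma$ fixes $K$ pointwise. Every other $\sigma$ has $a_\sigma=0$, so it is bounded on $Y$ and on the unbounded set $s^{-1}\Delta$. Thus the identity of $K$ is not a complex linear combination of the other restrictions $\sigma|_K$.

It follows that the distinct restrictions are linearly independent. Indeed, applying $\sigma_1^{-1}$ to a relation $\sum c_i\sigma_i|_K=0$ with $c_1\ne0$ would produce such a combination. Their number is therefore at most $\dim_{\mathbb Q}K$. Hence the field generated by $K$ is algebraic, of degree at most $\dim_{\mathbb Q}K$, and so it equals $K$.

*Covering $Y$.* If $\ell:G\to\mathbb Z$ is additive and vanishes on $G\cap V$, then $a_\ell=0$ in (19), because $\Delta$ is unbounded. So $\ell(Y)$ is finite. As $G/(G\cap V)$ is free of finite rank, $Y$ meets only finitely many cosets of $V$.

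Dividing $s$ by a positive integer, we may assume that $s^{-1}(G\cap V)$ consists of algebraic integers. Extend each nonidentity embedding of $K$ to an automorphism $\sigma$. Each $\sigma(y/s)$ is bounded on $Y$. Cut $Y$ into finitely many pieces, each within one coset of $V$, on which all these functions vary by less than one. A piece containing $y_0$ lies in $y_0+s\mathcal P_K$. $\square$

**Proof of Theorem 2.** *(i)$\Rightarrow$(ii).* Suppose that $\mathbf E\sup_{\mathcal F}|A_T|\ge4\alpha>0$ for infinitely many $T$. For these $T$ and every integer $t$, stationarity gives
$$\mathbf E\sup_{p\in\mathcal F}\Bigl|\sum_{x\in\Lambda\cap[t,t+T)}e(p(x-t))\Bigr|\ge4\alpha T.$$
If $0\le t\le\varepsilon T$, with $\varepsilon$ a small constant, replacing the interval by $[0,T)$ costs at most $\alpha T$. Keeping only the first $b$ points of each $[n,n+1)$, with $b$ a large constant, costs at most another $\alpha T$.

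Split the remaining points into $b$ sets according to their rank in these intervals. For one of these sets $X$, the left side of (13) has expectation at least $2\delta$, where $\delta=\alpha\varepsilon/b$. That left side is at most one, so (13) holds with probability at least $\delta$.

Let $\Omega_T$ be the event that, for some $x_0\in\Lambda\cap[0,1)$, the set $\Lambda-x_0$ contains a set $Y_T\subset[0,T]$ satisfying (a) and (b). It is measurable because $\mathcal L$ is compact. The $cT$ points supplied by Lemma 3 lie in distinct intervals $[n,n+1)$, so stationarity gives $\mathbf P(\Omega_T)\ge c\delta$. With probability at least $c\delta$, infinitely many $\Omega_T$ therefore occur.

Fix such a configuration. Along a subsequence, $x_0$ is constant, the lattices converge in $\mathcal L$, and the sets $Y_T$ become constant on each bounded interval. The limit set $Y\subset\Lambda-x_0$ has lower density at least $c$, and the limit lattice contains points of the form (16). By Lemma 4, condition (i) fails.

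*(ii)$\Rightarrow$(iii).* Exhaust the polynomials of degree $d$ by compact sets and take a diagonal subsequence.

*(iii)$\Rightarrow$(i), for any $d\ge1$.* By the ergodic theorem, almost surely $\#(\Lambda\cap[0,T))\le CT$ for some random $C$. Take such a configuration for which the convergence in (iii) holds, and suppose that it meets a Pisot set in positive lower density. Along a further subsequence, one set $x_0+s\mathcal P_K$ contains at least $cT$ points of $\Lambda\cap[0,T)$, for some $c>0$.

By Minkowski's theorem, there are distinct algebraic integers $\beta_1,\beta_2,\dots\in K$ whose images under the nonidentity embeddings have modulus at most $1/(6[K:\mathbb Q])$. Put $p_i(x)=\beta_i((x-x_0)/s)^d$. On $x_0+s\mathcal P_K$, each value of $p_i$ is within $\frac16$ of its trace, which is an integer. Hence $\operatorname{Re}e(p_i)\ge\frac12$ there, and for every $M$,
$$\frac{cM^2}4\le\frac1T\sum_{x\in\Lambda\cap[0,T)}\Bigl|\sum_{i=1}^Me(p_i(x))\Bigr|^2=\sum_{i,j=1}^MA_T(p_i-p_j)\le CM+o(1).$$
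This is impossible for large $M$. $\square$

Condition (i) is often easy to check. It holds, for example, if almost surely $(x-x')/(x-x'')$ is transcendental for all distinct $x,x',x''\in\Lambda$. The theorem also gives the following counterpart of Theorem 1.

**Corollary.** *Let $\Lambda$ be an almost surely nonempty stationary sampling process. Suppose that, along some nonrandom sequence, almost surely $A_T(p)\to0$ for all $p$ of degree one. Then almost surely*
$$\sup_{x\in\Lambda}|f(x)|=\sup_{x\in\mathbb R}|f(x)|\tag{20}$$
*for every $f$ in the uniformly closed span of the chirps whose phase has no $x^2$ term. If the hypothesis holds for degree two as well, along the same sequence, then (20) holds in the uniformly closed span of all chirps.*

**Proof.** Condition (i) holds by the last assertion of Theorem 2. By (ii) and a diagonal argument, along a subsequence, almost surely $A_T(p)\to0$ for all $p$ of degree at least three. By the ergodic theorem, $A_T(0)$ has a positive limit.

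Let $\mathcal G$ be the discrete additive group of admitted phases with $p(0)=0$. Each $x\in\mathbb R$ defines a character $p\mapsto e(p(x))$ of $\mathcal G$. By Weyl's criterion, the characters coming from $\Lambda$ are dense in the compact dual group. This gives (20) for finite sums of chirps, and hence for their uniform limits. $\square$

The hypothesis on tones holds, along all $T$, for every sampling process that is invariant and weakly mixing under the full translation flow. To see this, apply the Wiener–Wintner theorem for flows to the functions $\#(\Lambda\cap[0,a))$, with $a>0$ rational. It gives $A_T(\omega x)\int_0^ae(-\omega v)\,dv\to0$ for all $\omega\ne0$, and the integral is nonzero for small $a$.

## 3. Linear chirps

For $d=2$, condition (16) only asks for lattice points near a parabola, and a generic lattice has many of these. This gives a counterexample. The flow involved is the one used by Elkies and McMullen [6]; for cut-and-project sets with curved strips, see also Meyer [12].

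**Theorem 4.** *There is a translation invariant, mixing sampling process of intensity one which is almost surely the zero set of a function in $\mathcal{LC}$. It satisfies condition (i) of Theorem 2, but neither (ii) nor (iii) with $d=2$.*

**Proof.** Let $\Gamma_0\subset\mathbb R^2$ be a Haar random lattice of covolume one, let $z$ be uniform on $\mathbb R^2/\Gamma_0$, and put $\Gamma=\Gamma_0+z$. Define
$$\Lambda=\{a:\ (a,b)\in\Gamma,\ |b-a^2|\le\tfrac12\}.$$
The strip has area one over each unit interval, and almost surely no two points of $\Gamma$ share a first coordinate. So the intensity is one. The maps $u_t(a,b)=(a+t,\,b+2at+t^2)$ preserve $b-a^2$ and the law of $\Gamma$, and they translate $\Lambda$ by $t$.

On functions of $\Gamma_0$ alone, $u_t$ acts as the horocycle flow, which is mixing. A function orthogonal to these has a Fourier series in $z$ with frequencies $\xi\in\Gamma_0^*\setminus\{0\}$, and almost surely none of them has $\xi_2=0$. Functions whose frequencies stay in some nonrandom compact subset of $\{\xi_2\ne0\}$ are therefore dense in this orthogonal complement. Composition with $u_t$ sends $(\xi_1,\xi_2)$ to $(\xi_1+2t\xi_2,\xi_2)$, so the correlation of two such functions vanishes for large $|t|$. Thus the process is mixing. It consequently satisfies the hypothesis on tones, and hence (i).

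Finally, let
$$f(x)=\operatorname{dist}\bigl((x,x^2),\ \Gamma+\{0\}\times[-\tfrac12,\tfrac12]\bigr).$$
This is a continuous $\Gamma_0$-periodic function on the plane, evaluated on the parabola. Uniform approximation by trigonometric polynomials shows that $f\in\mathcal{LC}$. Its zero set is exactly $\Lambda$, so (20) fails. By the Corollary, (iii) fails for $d=2$, and therefore so does (ii). $\square$

Thus one process determines every almost periodic function, and every uniform limit of chirp sums without quadratic terms, but does not determine the functions of $\mathcal{LC}$.
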